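# The optimal complexity term in robust uniform mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for estimating expectations uniformly over a class of functions, from heavy-tailed and contaminated data, contain a complexity term. General upper bounds use the expected supremum of the empirical process, and general lower bounds use the Gaussian width. We show that neither is the right quantity. For every covariance structure, we determine up to universal constants the smallest error that this structure guarantees, at every sample size, confidence level and small contamination level. The answer is governed by a new dimension: the largest number of independent observations that the class can shatter at the scale of its standard deviation. One trimmed-mean estimator attains this error with no knowledge of the distribution. The result extends to moments of order $q\in(1,2]$. We also construct, for every $s>2$, a uniformly convex space of cotype $s$ in which the empirical process term cannot be replaced by the Gaussian width.

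## 1 Introduction

Many statistical procedures start by estimating the expectations $Pf$ of all functions in a class $\mathcal F$ from a single sample. Averages do this badly when the data have heavy tails or outliers. Following Catoni [7], much work has gone into estimators that do better in finite samples.

The strongest general guarantee of this kind is due to Oliveira and Resende [20], who build on [15, 18]. Suppose that an adversary replaces a fraction $\varepsilon$ of $n$ observations. They show that, with probability $1-\alpha$, trimmed means have uniform error of order at most

$$
\mathsf{Emp}_n(\mathcal F,P)+\inf_{1\le q\le2}\nu_q\Big(\frac{\ln(1/\alpha)}{n}\Big)^{1-1/q}+\inf_{p>1}\nu_p\,\varepsilon^{1-1/p}.\tag{1}
$$

Here $\mathsf{Emp}_n$ is the expected supremum of the empirical process and $\nu_p=\sup_f\|f-Pf\|_{L^p(P)}$. The last two terms are needed even for one function. Whether the first is needed is left open in [20, Remark 2].

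### 1.1 The complexity term

For the mean of a vector in the Euclidean norm, the first term of (1) is at most $\sqrt{\operatorname{tr}\Sigma/n}$. This depends only on the covariance, and Gaussian data show that it is sharp.

For other classes, rare large observations can make $\mathsf{Emp}_n$ much larger than it is for Gaussian data with the same covariance. Lugosi and Mendelson [14] asked whether the Gaussian value, the Gaussian width divided by $\sqrt n$, can be attained anyway.

Both questions belong to a more basic one. The covariance determines the shape of the centered class as a subset of $L^2(P)$. *What is the smallest error that a given shape guarantees, when $P$ is unknown?*

### 1.2 This work

**Uniform mean estimation.** We answer this question for every shape. Let $T$ be a symmetric convex subset of a Hilbert space, of radius $\nu$. Let $D$ be the largest $k$ for which $k$ independent copies of some random vector with covariance at most the identity are, with probability $1/2$, shattered by $T$ at scale $\nu$. For $n>D$, the optimal error is of order

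$$
\nu\sqrt{\frac{D+\ln(1/\alpha)}{n}+\varepsilon}.
$$

Section 3 gives the precise statement, which also covers $n\le D$ and infinite variance. The upper bound comes from a trimmed mean whose trimming level is chosen from the data. The lower bound holds for each $T$ separately. So no other bound in terms of the shape can beat ours, on any shape, by more than a constant factor.

**Vector mean estimation.** The lower bound uses the supremum norm, and it transfers to every Banach space without finite cotype. One might expect the difficulty to disappear in better spaces, as it does under cotype 2. Section 4 shows that no weaker cotype assumption suffices, even together with uniform convexity.

### 1.3 More background

Depersin and Lecué [9] proved that the Gaussian width is a lower bound for every norm. Bartl and Mendelson [2] attain it by generic chaining, for transforms of mean-zero classes with equivalent $L^4$ and $L^2$ norms. Their estimator must be given the $L^2(P)$ distances between the functions, up to a constant factor. Our results describe what is possible without this information.

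Obstructions beyond the Gaussian one are known in particular settings. See Aden-Ali et al. [1] for $\ell_p$ norms, and Cohen, Kontorovich and Weiss [8] for products of Bernoulli laws.

Our proofs borrow several ideas.

- The extraction of a shattered subset goes back to Elton [11]. We use the theorem of Mendelson and Vershynin [16].
- The main new step passes from a shattered subset to a completely shattered sample. Its power-law weights are suggested by the embeddings of $\ell_p^k$ of Johnson and Schechtman [12] and Pisier [22]. Those arguments use bounds on the norms of the vectors, which we do not have.
- Functions that vanish on the sample are the standard source of lower bounds in numerical integration [19].
- Our selection rule is a tournament in the style of Birgé [4].

### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 proves them. The appendices contain three lemmata, the computation of examples, and the statements of the results we quote.

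## 2 Notation and terminology

### 2.1 Basics

We fix $q\in(1,2]$ and set $\beta:=1-1/q$. The letters $c,C$ denote positive universal constants, and subscripts such as $C_q$ indicate dependence on a parameter. We write $[n]=\{1,\dots,n\}$ and $\tau_M(x)=(-M)\vee(x\wedge M)$. The $\sigma_i$ are independent uniform signs, independent of everything else.

### 2.2 Samples, contamination and empirical processes

Function classes are countable. An *$\varepsilon$-contaminated sample* from $P$ is a random sequence that differs from an i.i.d. sample $X_{1:n}$ in at most $\varepsilon n$ places. We assume throughout that

$$
\alpha\le\frac1{10},\qquad \varepsilon+\frac{\ln(1/\alpha)}n\le c_0,\tag{2}
$$

where $c_0$ is a small universal constant. We put $\mathcal F^o=\{f-Pf:f\in\mathcal F\}$ and

$$
\mathsf{Emp}_n(\mathcal F,P)=\mathbb E\sup_{f}\Big|\frac1n\sum_{i=1}^n f(X_i)-Pf\Big|,\qquad
\mathsf{Rad}_n(\mathcal F,P)=\mathbb E\sup_f\Big|\frac1n\sum_{i=1}^n\sigma_if(X_i)\Big|.
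$$

For $y\in\mathbb R^m$, the trimmed mean $\mathrm{TM}_K(y)$ is the average left after deleting the $K$ largest and $K$ smallest entries. An *$h$-modification* of $y$ is a real vector that differs from it in at most $h$ entries.

### 2.3 Shapes

A *shape* is a closed, bounded, symmetric convex subset $T$ of a normed space with norm $|\cdot|$. Its radius is $\nu:=\sup_{t\in T}|t|$, assumed positive. The pair $(\mathcal F,P)$ is *modelled on $T$* if there are points $t_f\in T$ such that

$$
\Big\|\sum_f a_f\,(f-Pf)\Big\|_{L^q(P)}\le\Big|\sum_fa_ft_f\Big|
$$

for all finitely supported $(a_f)$.

Every pair with $0<\nu_q<\infty$ is modelled on its own shape $T_q(\mathcal F,P)$, the closed symmetric convex hull of $\mathcal F^o$ in $L^q(P)$. For example, take a vector in $\mathbb R^d$ with covariance $\Sigma$ and a norm with dual ball $B^*$. Then $T_2$ is isometric to $\Sigma^{1/2}B^*$.

### 2.4 Shattering

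Let $L$ be a finite-dimensional subspace of the space containing $T$. We give its dual $L^*$ the seminorm $\|y\|_T=\max_{t\in T\cap L}y(t)$. A *$T$-vector* is a centered random element $Y$ of some such $L^*$ with

$$
\|Y(t)\|_{L^q}\le|t|\qquad\text{for all }t\in L.
$$

If $\mathcal F$ is finite and $(\mathcal F,P)$ is modelled on $T$, then $Y(t_f)=f(X)-Pf$ defines a $T$-vector on the span of the $t_f$. Independent copies of $Y$ are written $Y_1,Y_2,\dots$

Points $y_1,\dots,y_k\in L^*$ are *$r$-shattered* if

$$
\Big\|\sum_iw_iy_i\Big\|_T\ge r\|w\|_1\qquad\text{for all }w\in\mathbb R^k.
$$

By comparing support functions, this says that every vector of $[-r,r]^k$ equals $(y_i(t))_{i\le k}$ for some $t\in T\cap L$. We write $\mathrm{sh}_r(y_{1:N})$ for the length of the longest $r$-shattered subsequence.

## 3 Uniform mean estimation

**Problem 1.** Given a shape $T$ and parameters $n,\alpha,\varepsilon$, find the smallest $\Phi$ with the following property. For every class $\mathcal F$ there are estimators $(\widehat E_f)_{f\in\mathcal F}$ such that

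$$
\mathbb P\Big\{\sup_{f\in\mathcal F}|\widehat E_f-Pf|\le\Phi\Big\}\ge1-\alpha
$$

for every $\varepsilon$-contaminated sample from every $P$ such that $(\mathcal F,P)$ is modelled on $T$.

### 3.1 Relevant parameters

Define

$$
\rho_k:=\sup\big\{r\ge0:\ \mathbb P\{Y_{1:k}\text{ is $r$-shattered}\}\ge\tfrac12\text{ for some $T$-vector }Y\big\},\qquad
D:=\sup\{k:\rho_k\ge\nu\}.
$$

The sequence $\rho_k$ is nonincreasing. A norm-one functional with a random sign shows that $\rho_1\ge\nu$, so $D\ge1$. Our complexity term and the resulting rate are

$$
\mathsf{Sh}_n(T):=\rho_n+\nu\Big(\frac{D\wedge n}{n}\Big)^{\beta},\qquad
\Psi(T):=\mathsf{Sh}_n(T)+\nu\Big(\varepsilon+\frac{\ln(1/\alpha)}n\Big)^\beta .
$$

For $n\le D$, the term $\mathsf{Sh}_n$ is of order $\rho_n$. For $n>D$, it is of order $\nu(D/n)^\beta$. To see this, sum $b=\lfloor n/(D+1)\rfloor$ copies of a $T$-vector and divide by $(2b)^{1/q}$. The result is a $T$-vector by Fact C.1, and hence $\rho_nb^\beta/2\le\rho_{D+1}<\nu$.

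### 3.2 The estimator

Take two disjoint halves of the sample, each of size $m=\lfloor n/2\rfloor$. Let $y^1(f),y^2(f)\in\mathbb R^m$ be the observed values of $f$ on them. Put

$$
h=\lfloor\varepsilon n\rfloor,\qquad k_0=\lceil\ln(10/\alpha)\rceil,\qquad K(k)=3h+\max\{k,\lceil3h/2\rceil\}.
$$

For each integer $k\in[k_0,m/8]$, define a candidate and a measure of disagreement between the halves:

$$
\widehat E^k_f=\mathrm{TM}_{K(k)}(y^1(f)),\qquad
\widehat s_k=\sup_f\sup_y\big|\mathrm{TM}_{K(k)}(y)-\mathrm{TM}_{K(k)}(y^2(f))\big|.
$$

Here $y$ ranges over the $2h$-modifications of $y^1(f)$.

Let $\Delta(k,k')=\sup_f|\widehat E_f^k-\widehat E_f^{k'}|$. For $k<k'$, we say that $k'$ *beats* $k$ if $\Delta(k,k')\le2\widehat s_k$, and that $k$ beats $k'$ otherwise. Let $\widehat k$ minimize

$$
\max\{\Delta(k,k'):k'\text{ beats }k\},
$$

with $\max\emptyset=0$. The estimator is $\widehat E_f:=\widehat E_f^{\widehat k}$. It does not depend on $P$, $T$ or $q$.

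### 3.3 Results and comparisons

**Theorem 3.1** (Proof in §5.2). *Suppose $(\mathcal F,P)$ is modelled on $T$. For every $\varepsilon$-contaminated sample from $P$, with probability at least $1-\alpha$,*

$$
\sup_f|\widehat E_f-Pf|\le C_q\Big[\mathsf{Sh}_n(T)\wedge\mathsf{Emp}_n(\mathcal F,P)+\nu\Big(\frac{\ln(1/\alpha)}n\Big)^\beta+\inf_{p>1}\nu_p\,\varepsilon^{1-1/p}\Big].
$$

*In particular, the error is at most $2C_q\Psi(T)$.*

**Theorem 3.2** (Proof in §5.3). *Let $T$ be any shape. There are $d\in\mathbb N$ and a finite family $\mathcal P$ of laws on $\mathbb R^d$ such that, for the class $\mathcal F$ of coordinate functions:*

1. *$(\mathcal F,P)$ is modelled on $T$ for every $P\in\mathcal P$.*
2. *Every estimator has error at least $c_q\Psi(T)$, with probability greater than $\alpha$, on some $\varepsilon$-contaminated sample from some $P\in\mathcal P$.*

*If $\Psi(T)=\infty$, any prescribed finite error can be forced. If $q=2$ and $T$ lies in a separable Hilbert space, the same holds on $\mathbb R^{\mathbb N}$ with every $T_2(\mathcal F,P)$ isometric to $T$.*

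The solution of Problem 1 is therefore $\Psi(T)$, up to constants depending only on $q$. The last assertion of Theorem 3.2 has the following immediate consequence.

**Corollary 3.3.** *Let $q=2$, and let $\Phi$ be any function of the isometry class of a shape. Suppose that, for the coordinate functions on $\mathbb R^{\mathbb N}$, some estimator has error at most $\Phi(T_2(\mathcal F,P))$ with probability $1-\alpha$, for all $P$ and all $\varepsilon$-contaminations. Then $\Phi(T)\ge c\,\Psi(T)$ for every shape $T$ in a separable Hilbert space.*

We next compare $D$ with familiar quantities. Let $w(T)$ denote the Gaussian width. Let $\pi_2(T)$ be the supremum of $(\mathbb E\|Y\|_T^2)^{1/2}$ over all $T$-vectors.

**Proposition 3.4** (Proof in Appendix B). *Let $q=2$ and let $T$ lie in a Hilbert space.*

1. *$D\ge c\,w(T)^2/\nu^2$.*
2. *For the Euclidean norm and covariance $\Sigma$, $D$ is of order $\operatorname{tr}\Sigma/\|\Sigma\|$.*
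3. *For the $\ell_s^d$ norm with $2\le s\le\infty$ and identity covariance, $D$ is of order $d^{s/(2s-2)}$, up to constants depending on $s$. For $s=\infty$ this means $\sqrt d$.*
4. *$\mathsf{Sh}_n(T)<\infty$ if and only if $\pi_2(T)<\infty$.*

For the shapes in item 3 and $n>d$, the coefficient of $n^{-1/2}$ has the following orders.

| Shape | Gaussian width | Optimal term | Largest $\mathsf{Emp}_n$ |
|---|---|---|---|
| $\ell_2^d$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| $\ell_4^d$ | $d^{1/4}$ | $d^{1/3}$ | $d^{1/2}$ |
| $\ell_\infty^d$ | $\sqrt{\ln d}$ | $d^{1/4}$ | $d^{1/2}$ |

The last column is attained by a vector equal to $\pm\sqrt{dn}\,e_j$, with $j$ uniform, with probability $1/n$, and to zero otherwise.

Item 4 gives a more extreme example. The closed symmetric convex hull of $\{e_j/\sqrt j:j\in\mathbb N\}$ has finite Gaussian width and infinite $\pi_2$. This shape guarantees no finite error at any sample size.

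**Remark 1** (Scope). Problem 1 concerns what the shape guarantees over all classes. A particular class may reveal more than its shape. In $\ell_\infty^d$ itself, the statistician knows which functions are the extreme points, and estimating only those gives $\sqrt{\ln d/n}$. The rate $d^{1/4}/\sqrt n$ applies when the same shape sits in an unknown position inside a larger class. We do not determine the minimax rate for each individual norm.

## 4 Vector mean estimation

**Problem 2.** Let $E$ be a separable Banach space. Estimate the mean $\mu_P$ of a law $P$ on $E$, in the norm of $E$, from an $\varepsilon$-contaminated sample.

We say that $P$ is modelled on $T$ if the dual unit ball, viewed as a class of functions, satisfies the condition of §2.3. Recall that $E$ has *cotype $s$* if $\sum_i\|x_i\|^s\le C_E\,\mathbb E\|\sum_i\sigma_ix_i\|^s$ for all finite sequences.

**Theorem 4.1** (Proof in §5.4). *In every $E$, one estimator has error at most $C_q\Psi(T)$, with probability $1-\alpha$, for every $T$ and every $P$ modelled on $T$. If $E$ has no finite cotype, as is the case for $c_0$ and $C[0,1]$, then $\Psi(T)$ is the minimax rate over the laws modelled on $T$, for every $T$.*

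Let $G_P$ be the centered Gaussian vector with the covariance of $P$. In a space of cotype 2,

$$
\mathbb E\Big\|\frac1n\sum_iX_i-\mu_P\Big\|\le C_E\frac{\mathbb E\|G_P\|}{\sqrt n};
$$

see [13, Chapter 9]. Thus (1) gives the Gaussian rate in such spaces. The next theorem shows that the exponent 2 cannot be increased, whatever estimator is used.

**Theorem 4.2** (Proof in §5.4). *For every $s\in(2,\infty)$ there is a separable, uniformly convex space $E$ of cotype $s$ with the following property. For all $n\ge1$ and $d\ge2n$, there is a finite family of finitely supported laws $P$ on $E$ with*

$$
\mathbb E\|G_P\|\le\sqrt s\,d^{1/s-1/2},\qquad
\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i-\mu_P\Big\|\le C_s\,n^{1/s-1}.
$$

*Every estimator based on $n$ uncontaminated observations satisfies, for some $P$ in this family,*

$$
\mathbb P\big\{\|\widehat\mu-\mu_P\|\ge n^{1/s-1}/16\big\}\ge\tfrac12 .
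$$

On these families the empirical process term is the minimax rate, while the Gaussian width tends to zero as $d\to\infty$.

## 5 Proofs

### 5.1 Counting and shattering: a master theorem

For a $T$-vector $Y$ on $L$, let

$$
V_r(Y_{1:N}):=\max_{t\in T\cap L}\#\{i\le N:|Y_i(t)|\ge r\}.
$$

Upper bounds need $V_r$ to be small, while lower bounds need a completely shattered sample. The next theorem connects the two.

**Theorem 5.1** (Master theorem). *Let $N,l\in\mathbb N$ and suppose that $r:=C_q\lceil l/N\rceil(\nu+\rho_l)$ is finite. Then every $T$-vector satisfies $\mathbb E V_r(Y_{1:N})\le N/100$.*

We need two lemmata, both proved in Appendix A.

**Lemma 5.2** (Extraction). *There is a universal $c_1>0$ such that, if $r\ge800\nu$ and $\mathbb EV_r(Y_{1:N})\ge N/200$, then $\mathbb E\,\mathrm{sh}_{c_1r}(Y_{1:N})\ge c_1N$.*

**Lemma 5.3** (Completion). *Let $Y$ be a $T$-vector on $L$ with $\mathbb E\,\mathrm{sh}_r(Y_{1:N})\ge\delta N$, and let $1\le k\le\delta N/300$. There is a $T$-vector $Y'$ on $L$ such that, for each $v\in L^*$, with probability at least $0.99$,*

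$$
\Big\|\lambda v+\sum_{j=1}^kw_jY_j'\Big\|_T\ge c_q\,\delta r\,\|w\|_1\qquad\text{for all }\lambda\in\mathbb R,\ w\in\mathbb R^k.\tag{3}
$$

*Proof of Theorem 5.1.* Suppose that $\mathbb EV_r(Y_{1:N})>N/100$. Take $b=\lceil300\,l/(c_1N)\rceil$ independent groups of $N$ copies of $Y$. Let $t_g$ attain $V_r$ in group $g$, and set
$$t=\frac1b\sum_g\sigma_gt_g\in T\cap L.$$

If $i$ lies in group $g$ and $|Y_i(t_g)|\ge r$, then $|Y_i(t)|\ge r/b$ for at least one of the two values of $\sigma_g$. Averaging over the signs gives
$$\mathbb EV_{r/b}(Y_{1:bN})\ge bN/200.$$

For large $C_q$ we have $r/b\ge800\nu$, so Lemma 5.2 applies. Lemma 5.3, with $\delta=c_1$ and $k=l$, then gives $\rho_l\ge c_qc_1^2\,r/b$. For large $C_q$ this contradicts the definition of $r$. ∎

### 5.2 The upper bound

The next lemma turns the master theorem into a bound on a truncated Rademacher complexity.

**Lemma 5.4** (Proof in Appendix A). *Let $N\le m$ and $r\ge\nu$. Suppose every $T$-vector satisfies $\mathbb EV_r(Y_{1:N})\le N/100$. Put $b=\lfloor m/N\rfloor$ and $M=r(2b)^{1/q}$. If $(\mathcal F,P)$ is modelled on $T$, then*
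$$\mathsf{Rad}_m(\tau_M\circ\mathcal F^o,P)\le210\,NM/m.$$

*Proof of Theorem 3.1.* By (2), $k_0\le m/8$ and $3h\le m/8$. Let

$$
u_k:=C\Big(\nu\,(k/m)^\beta+\inf_{p>1}\nu_p\,\varepsilon^{1-1/p}\Big).
$$

Fact C.1 gives $\mathsf{Emp}_m(\{f\},P)\le2\nu m^{-\beta}$. So, by Fact C.5(a), for each *fixed* $f$ and $k$, with probability at least $1-2e^{-k}$, every $3h$-modification of a clean half gives error at most $u_k$ at trimming level $K(k)$.

Call a deterministic pair $(k^*,\Phi)$ *good* if $k_0\le k^*\le m/8$, $\Phi\ge u_{k^*}$, and the following holds with probability at least $1-3e^{-k^*}$:

$$
|\mathrm{TM}_{K(k^*)}(y)-Pf|\le\Phi\quad\text{for all $f$ and all $3h$-modifications $y$ of }(f(X_i))_{i\le m}.\tag{4}
$$

**First step: two good pairs.** By Jensen's inequality, $\mathsf{Emp}_m\le3\,\mathsf{Emp}_n$. Fact C.5(a) therefore shows that $(k_0,\ C\,\mathsf{Emp}_n+u_{k_0})$ is good.

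For the second pair, assume $\mathsf{Sh}_n(T)<\infty$. With $C_2$ a large universal integer, let

$$
l=(D+1)\wedge n,\qquad N=l\wedge\lfloor m/(8C_2)\rfloor,\qquad k^*=k_0\vee C_2N.
$$

By (2), $N\ge1$ and $l/N\le C$. Theorem 5.1 lets us apply Lemma 5.4 with $r=C_q(\nu+\rho_l)$. Since $m/b\le2N$, we have $(\nu/M)^q\le N/m$. Hence, for $g\in\mathcal F^o$,

$$
P\{|g|>M/2\}\le\frac{4N}m,\qquad|P\,\tau_M(g)|\le\frac{\nu^q}{M^{q-1}}\le\frac{NM}m .
$$

By Fact C.5(b), with probability at least $1-e^{-k^*}$, each $g\in\mathcal F^o$ has at most $k^*$ values outside $[-M,M]$ on the clean half. A $3h$-modification then has at most $K(k^*)$ such values. Its trimmed mean is therefore unchanged when $\tau_M$ is applied to every entry.

Now apply Fact C.5(a) to $\tau_M\circ\mathcal F^o$. This class has $\mathsf{Emp}_m\le420\,NM/m$ and moment parameters at most $2\nu_p$. It follows that $(k^*,\Phi)$ is good for $\Phi=C(NM/m+u_{k^*})$.

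Finally, $NM/m\le2r(N/m)^\beta$, and either $\rho_l<\nu$ or $l=n$. Thus

$$
\Phi\le C_q\big((\nu+\rho_l)(l/n)^\beta+u_{k_0}\big)\le C_q'\big(\mathsf{Sh}_n(T)+u_{k_0}\big).
$$

It remains to prove that the error is at most $5\Phi$, with probability $1-\alpha$, for any good pair.

**Second step: the disagreement controls the error.** Let $e_k(f)$ be the supremum of $|\mathrm{TM}_{K(k)}(y)-Pf|$ over the $h$-modifications $y$ of the values of $f$ on the *clean* first half. Choose $f_1,f_2,\dots$, as functions of that half, with $e_k(f_j)\to\sup_fe_k(f)$.

These functions are independent of the clean second half. By Fatou's lemma, with probability at least $1-2e^{-k}$, infinitely many of them satisfy
$$|\mathrm{TM}_{K(k)}(y^2(f_j))-Pf_j|\le u_k.$$
An $h$-modification of the clean first half is a $2h$-modification of the observed one. On the above event, therefore,

$$
\sup_f|\widehat E^k_f-Pf|\le\sup_fe_k(f)\le\widehat s_k+u_k.\tag{5}
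$$

**Final step: the tournament.** With probability at least $1-10e^{-k_0}\ge1-\alpha$, (4) holds for both halves and (5) holds for all $k$. On this event, $\widehat E^{k^*}$ has error at most $\Phi$, and $\widehat s_{k^*}\le2\Phi$.

Suppose that $k$ beats $k^*$.

- If $k>k^*$, then $\Delta(k,k^*)\le2\widehat s_{k^*}\le4\Phi$.
- If $k<k^*$, then $u_k\le\Phi$, and (5) gives $2\widehat s_k<\Delta(k,k^*)\le\widehat s_k+2\Phi$. Again $\Delta(k,k^*)\le4\Phi$.

So the selection criterion is at most $4\Phi$ at $k^*$, and hence also at $\widehat k$. If $\widehat k\ne k^*$, one of the two beats the other, so $\Delta(\widehat k,k^*)\le4\Phi$. The error of $\widehat E$ is at most $5\Phi$. ∎

### 5.3 The lower bound

All terms of $\Psi$ come from one observation.

**Lemma 5.5.** *Let $W$ be a finitely supported $T$-vector on $L$. Suppose that, with probability at least $p_0$, some $t\in T\cap L$ has $W_i(t)=r$ for all but at most $\varepsilon n$ indices $i\le n$. Then there is a family as in Theorem 3.2(1) on which every estimator can be forced to have error at least $r$ with probability at least $p_0/2$.*

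*Proof.* There are finitely many possible samples, so finitely many points $t_1,\dots,t_d$ suffice as witnesses. For $\omega\in\{-1,1\}^d$, let $P_\omega$ be the law of

$$
\big(\omega_j\,(W(t_j)-r)\big)_{j\le d}.
$$

It is modelled on $T$ through the points $\omega_jt_j$, and its $j$th mean is $-\omega_jr$.

Draw $\omega$ uniformly. When a witness exists, let $t_j$ be the first one. The adversary sets coordinate $j$ to zero in the exceptional observations. That coordinate now vanishes on the whole sample, so the data depend only on $W_{1:n}$ and the signs other than $\omega_j$. Conditionally on these, the error in coordinate $j$ is at least $r$ with probability at least $1/2$. Averaging over $\omega$ finishes the proof. ∎

*Proof of Theorem 3.2.* It suffices to treat each term of $\Psi$ separately.

The conditional expectation of a $T$-vector given a finite partition is a finitely supported $T$-vector, and such vectors approximate it in $L^1$. So in a shattering statement, or in (3), we may assume finite support. The cost is a factor 2 in the scale and an arbitrarily small loss of probability.

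Fix $t_0\in T$ with $|t_0|\ge\nu/2$, and a functional $v$ of norm one with $v(t_0)=|t_0|$.

**First step: the term $\rho_n$.** If $W_{1:n}$ is $r$-shattered, some $t$ has $W_i(t)=r$ for all $i$. Lemma 5.5 thus applies for every $r<\rho_n/2$, with $p_0=0.4$.

**Second step: confidence and contamination.** These bounds are known [10, 18], and they also follow from the lemma. Let $B$ be Bernoulli with parameter $\pi$, and put $W=\frac12\pi^{-1/q}(B-\pi)v$ on $L=\mathbb Rt_0$. This is a $T$-vector, and $W_i(-t_0)=\frac12\pi^\beta|t_0|$ whenever $B_i=0$.

The choice $\pi=\varepsilon/2$ gives $p_0\ge1/2$ by Markov's inequality. The choice $\pi=\ln(1/(3\alpha))/(2n)$ gives $p_0\ge(1-\pi)^n\ge3\alpha$.

**Third step: the term $\nu((D\wedge n)/n)^\beta$.** Let $N=D\wedge n$. If $N<600$, the second step covers this term. Otherwise take a $T$-vector $Y$, on a subspace $L_0$, with $\mathbb E\,\mathrm{sh}_{\nu/2}(Y_{1:N})\ge N/2$.

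Since $L_0$ has codimension at most one in $L=L_0+\mathbb Rt_0$, there is a projection $\Pi:L\to L_0$ of norm at most 2. Then $\frac12Y\circ\Pi$ is a $T$-vector on $L$ with the same shattering property at scale $\nu/4$.

Apply Lemma 5.3 with $k=\lfloor N/600\rfloor$, discretize, and compare support functions in (3). We obtain a finitely supported $T$-vector $Y'$ and a number $r=c_q\nu\le|t_0|$ such that, with probability at least $0.9$, some $t_1\in T\cap L$ satisfies

$$
v(t_1)=0,\qquad Y_j'(t_1)=-r\quad(j\le k).
$$

Define

$$
U=Y'-\frac{Y'(t_0)}{|t_0|}\,v+v,\qquad t^*=\frac12\Big(t_1+\frac{r\,t_0}{|t_0|}\Big)\in T\cap L.
$$

Then $\mathbb EU=v$ and $\|U(t)\|_{L^q}\le3|t|$. Also $U_j(t_1)=-r$ and $U_j(t_0)=|t_0|$. Hence $U_j(t^*)=0$ for all $j\le k$, while $v(t^*)=r/2$.

Let $B$ be an independent Bernoulli variable with parameter $\pi=k/(4n)$, and set

$$
W=\tfrac16\,\pi^{-1/q}\,(BU-\pi v).
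$$

This is a $T$-vector. With probability at least $3/4$, at most $k$ of $B_1,\dots,B_n$ are nonzero. So, with probability at least $0.6$, there is a $t^*$ with
$$W_i(-t^*)=\pi^\beta r/12\qquad\text{for all }i\le n.$$
Lemma 5.5 gives the required bound.

**Final step: exact isometry.** Let $q=2$, and extend $W$ to the Hilbert space by orthogonal projection onto $L$. The quadratic form $|t|^2-\mathbb EW(t)^2$ is nonnegative. Let $G$ be an independent centered Gaussian process with this variance, and put

$$
W^\sharp=W+\eta^{-1/2}B'G,
$$

where $B'$ is an independent Bernoulli variable with parameter $\eta$. Then $\mathbb EW^\sharp(t)^2=|t|^2$.

Use $W^\sharp$ in the proof of Lemma 5.5, and append the coordinates $W^\sharp(t)$ for $t$ in a countable dense subset of $T$. The shape is now isometric to $T$. The probability $p_0$ decreases by at most $n\eta$. In every case above $p_0/2>\alpha$, and this persists for small $\eta$. ∎

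### 5.4 Bounds for vector means

*Proof of Theorem 4.1.* For the upper bound we use the reduction of [18, 20]. Let $\mathcal F$ be a countable norming subset of the dual ball. Choose $\widehat\mu$ to minimize $\sup_f|f(x)-\widehat E_f|$ over $x\in E$, up to a factor 2. Its error is at most three times that of $\widehat E$.

Suppose $E$ has no finite cotype. By the Maurey–Pisier theorem [17], for each $d$ there is a linear map $A:\ell_\infty^d\to E$ with
$$\tfrac12\|x\|_\infty\le\|Ax\|\le\|x\|_\infty.$$
Push the laws of Theorem 3.2 forward by $A$. For $f$ in the dual ball, $f\circ A$ is a symmetric convex combination of coordinates, so the new laws are modelled on $T$. By passing to a nearest point of the range of $A$, an estimator in $E$ gives one in $\ell_\infty^d$ with at most four times the error. ∎

*Proof of Theorem 4.2.* We first build a finite-dimensional space for fixed $n$ and $d$.

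**First step: the laws.** Let $\pi=1/(2n)$. Let $\mathcal I$ be the family of nonempty subsets of $[d]$ of size at most $n$. Consider the finite probability space of pairs $(U,\mathcal A)$, where:

- $U\subset[d]$ omits each point independently with probability $\pi$;
- $\mathcal A$ is a uniformly random subfamily of $\{I\in\mathcal I:I\subset U\}$.

Write $\mathbf E$ and $\mathbf P$ for expectation and probability on this space. Let $H$ be its space of complex functions, with norm $\|x\|_H^2=\pi^{-1}\mathbf E|x|^2$. For $\omega\in\{-1,1\}^{\mathcal I}$, define

$$
\chi_\omega=\prod_{I\in\mathcal A}\omega_I,\qquad x_j^\omega=\chi_\omega\mathbf 1\{j\notin U\}\in H.
$$

Let $P_\omega$ be uniform on $x_1^\omega,\dots,x_d^\omega$, with mean $\mu_\omega$. Observe that $x_j^\omega$ does not depend on $\omega_I$ when $j\in I$.

**Second step: the norm.** Put $\zeta_j=\mathbf 1\{j\notin U\}-\pi$ and $u_\omega a=\chi_\omega\sum_ja_j\zeta_j$. Each $u_\omega$ is a contraction from $\ell_2^d$ to $H$.

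Let $E_0$ be the same vector space as $H$, with unit ball the convex hull of the ball of $H$ and all images $u_\omega(B_{\ell_\infty^d})$. Define the complex interpolation space
$$E_{n,d}=[H,E_0]_\theta,\qquad 1-\theta=2/s.$$
Such spaces were studied by Pisier [21]. By Fact C.6, each $u_\omega:\ell_s^d\to E_{n,d}$ is a contraction.

Since $x_j^\omega-\mu_\omega=u_\omega(e_j-\mathbf 1/d)$, we may take $G_{P_\omega}=d^{-1/2}u_\omega(g-\bar g\mathbf 1)$, where $g$ is standard Gaussian with coordinate average $\bar g$. Jensen's inequality gives

$$
\mathbb E\|G_{P_\omega}\|\le d^{-1/2}\,\mathbb E\|g\|_s\le\sqrt s\,d^{1/s-1/2}.
$$

If $N_j$ counts the occurrences of index $j$ in the sample, Rosenthal's inequality gives $\sum_j\mathbb E|N_j-n/d|^s\le C_sn$. This proves the bound for the sample mean.

**Third step: the means are separated.** Let $\omega'$ differ from $\omega$ only at $I$, and let $\phi(x)=\mathbf E[\chi_\omega x]$. Since
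$$\mu_\omega-\mu_{\omega'}=2\chi_\omega\mathbf 1\{I\in\mathcal A\}\,(1-\#U/d),$$
we have

$$
\phi(\mu_\omega-\mu_{\omega'})=(1-\pi)^{\#I}\,\pi\,(1-\#I/d)\ge\pi/4 .
$$

The norm of $\phi$ on $H$ is at most $\sqrt\pi$. To bound it on $E_0$, take any sign vector $\xi$ and note that

$$
F(U):=\mathbf E[\chi_\omega\chi_\xi\mid U]=\mathbf 1\{U\text{ contains no }J\in\mathcal I\text{ with }\omega_J\ne\xi_J\}.
$$

This function is nonincreasing in $U$. Conditioning on $U\setminus\{j\}$ gives

$$
\phi(u_\xi e_j)=\mathbf E[F\zeta_j]=\pi\,\mathbf P\{j\in U,\ F(U)=0,\ F(U\setminus\{j\})=1\}.
$$

An index $j$ in this event belongs to every offending set $J\subset U$. So for each $U$ there are at most $n$ such indices. (This is the usual bound on the sensitivity of a formula of width $n$; see [5].) Hence $\sum_j|\phi(u_\xi e_j)|\le\pi n\le1$, and $\phi$ has norm at most 1 on $E_0$.

By interpolation, its norm on $E_{n,d}$ is at most $\pi^{1/s}$. Therefore

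$$
\|\mu_\omega-\mu_{\omega'}\|\ge\pi^{1-1/s}/4\ge n^{1/s-1}/8 .
$$

Now draw $\omega$ uniformly and let $I$ be the set of sampled indices. The data do not depend on $\omega_I$. Any estimator thus errs by at least half of this distance with probability at least $1/2$.

**Final step: uniform convexity.** The map $(x,y)\mapsto\frac12(x+y,x-y)$ has norm $2^{-1/2}$ on $\ell_2^2(H)$ and norm at most 1 on $\ell_\infty^2(E_0)$. Interpolation gives Clarkson's inequality in $E_{n,d}$:

$$
\Big\|\frac{x+y}2\Big\|^s+\Big\|\frac{x-y}2\Big\|^s\le\frac{\|x\|^s+\|y\|^s}2 .
$$

Let $E$ be the $\ell_s$-sum of all the $E_{n,d}$, viewed as a real space. It satisfies the same inequality, so it is uniformly convex. The inequality can be rewritten as $\mathbb E\|x+\sigma y\|^s\ge\|x\|^s+\|y\|^s$, and iterating this gives cotype $s$. ∎

## Appendix A. Proofs of the lemmata

*Proof of Lemma 5.2.* Let $\psi(x)=(2|x|-1)_+$. Then

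$$
\mathbf 1\{|x|\ge r\}\le\psi(\tau_1(x/r))\le\mathbf 1\{|x|>r/2\}.
$$

For $t\in T\cap L$ we have $\mathbb P\{|Y(t)|>r/2\}\le2\nu/r\le1/400$. Symmetrization and contraction give

$$
\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i\ge\frac N{1600},\qquad A:=\big\{(\tau_1(Y_i(t)/r))_{i\le N}:t\in T\cap L\big\}.
$$

Let $u=1/3200$, and take the net of $A$ given by Fact C.2. Conditionally on $Y_{1:N}$, the expected supremum is at most $uN+C\sqrt{N\operatorname{vc}(A,cu)}$. By Jensen's inequality, $\mathbb E\operatorname{vc}(A,cu)\ge c'N$.

Let $S$ and the levels $(h_i)_{i\in S}$ witness $\operatorname{vc}(A,cu)$. Then $h_i\pm cu\in[-1,1]$, so the defining inequalities remain true without the truncation. That is, for each sign pattern $\xi$ there is $t_\xi\in T\cap L$ with $\xi_i(Y_i(t_\xi)/r-h_i)\ge cu$ on $S$.

The point $t=(t_\xi-t_{-\xi})/2\in T\cap L$ has $\xi_iY_i(t)\ge cur$ on $S$. Thus $(Y_i)_{i\in S}$ is $cur$-shattered. ∎

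*Proof of Lemma 5.3.* Let $\gamma=(1+1/q)/2$, so that $1/q<\gamma<1$. Let $\kappa=(2\sum_{i\ge1}i^{-\gamma q})^{-1/q}$. With independent copies $Y_{ji}$ of $Y$, define

$$
Y_j'=\kappa\sum_{i=1}^{2N}i^{-\gamma}\sigma_{ji}Y_{ji}\qquad(j\le k).
$$

By Fact C.1, these are independent copies of a $T$-vector.

**First step: an exact copy of $\ell_1$.** Fix a nonempty $J\subset[k]$ and put $b=\lceil N/\#J\rceil$. There are at least $N$ pairs $(j,i)$ with $j\in J$ and $b<i\le2b$.

By Fact C.3, outside an event of probability $e^{-\delta N/8}$, these pairs contain a set $S$ of size $a:=\lceil\delta N/2\rceil$ for which $(Y_e)_{e\in S}$ is $r$-shattered. Choose $S$ as a function of the $Y_{ji}$. Condition on all the $Y_{ji}$ and on the signs outside $S$. Define the seminorm

$$
\|y\|'=r^{-1}\sup\{y(t):t\in T\cap L,\ |Y_e(t)|\le r\text{ for all }e\in S\}.
$$

Then $\|y\|_T\ge r\|y\|'$. Shattering gives $\|\sum_{e\in S}c_eY_e\|'=\|c\|_1$ for all $c$.

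Let $A_j$ be the part of the sum defining $Y_j'$ that is indexed by $S$, and let

$$
\mathcal V=\operatorname{span}\{v,\ Y_1'-A_1,\dots,Y_k'-A_k\}.
$$

Under our conditioning, $\mathcal V$ is a fixed subspace of dimension at most $k+1$.

**Second step: coefficients of comparable size.** For $w\in\mathbb R^J$ with $1\le|w_j|\le2$, put

$$
Z(w)=\frac{(2b)^\gamma}{\kappa}\sum_{j\in J}w_jA_j=\sum_{e=(j,i)\in S}c_e\sigma_eY_e,\qquad c_e=w_j(2b/i)^\gamma .
$$

Here $1\le|c_e|\le4$. We claim that, except with conditional probability $42^k201^{k+1}e^{-a/5}$,

$$
\|Z(w)-y\|'>a/20\qquad\text{for all such $w$ and all }y\in\mathcal V.\tag{6}
$$

Suppose (6) fails for some $w$ and $y$. Then $\|y\|'\le5a$. Move $y$ to an $a/20$-net of this ball in $\mathcal V$; there is such a net with at most $201^{k+1}$ points. Round each $w_j$ to a multiple of $1/20$, which leaves at most $42^k$ choices and moves $Z(w)$ by at most $a/20$. The rounded pair satisfies $\|Z(w)-y\|'\le3a/20$.

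Fix a rounded pair. Since $|c_e|\ge1$, any two sign vectors satisfying the last inequality differ in at most $3a/20$ places. By Hoeffding's inequality, such sign vectors have total probability at most $\exp(-2(7/20)^2a)\le e^{-a/5}$. This proves the claim.

Since $\delta N\ge300k$, the probability that $S$ fails to exist or (6) fails, for some $J$, is at most

$$
2^k\big(e^{-37k}+42^k201^{k+1}e^{-30k}\big)<0.01 .
$$

**Final step: arbitrary coefficients.** Let $w\ne0$, and let $w_1^*\ge\dots\ge w_k^*$ be its ordered absolute values. Choose $l$ maximizing $l^\gamma w_l^*$. Then

$$
\|w\|_1\le l^\gamma w_l^*\sum_{j\le k}j^{-\gamma}\le\frac{l^\gamma w_l^*\,N^{1-\gamma}}{1-\gamma}.
$$

Let $J$ consist of the indices with rank in $(l/2,l]$. For these, $w_l^*\le|w_j|\le2w_l^*$. Also $\#J\ge l/2$, so $2b\le8N/l$.

The vector $\lambda v+\sum_{j\le k}w_jY_j'$ lies in $\sum_{j\in J}w_jA_j+\mathcal V$. By (6),

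$$
\Big\|\lambda v+\sum_jw_jY_j'\Big\|_T\ge\frac{r\kappa w_l^*}{(2b)^\gamma}\cdot\frac a{20}
\ge\frac{\kappa\delta r}{320}\,l^\gamma w_l^*N^{1-\gamma}
\ge\frac{\kappa(1-\gamma)}{320}\,\delta r\,\|w\|_1 .\qquad∎
$$

*Proof of Lemma 5.4.* By monotone convergence, we may assume that $\mathcal F$ is finite. We may also assume that it is centered. Put $z_i(f)=\sigma_i\tau_M(f(X_i))$ and

$$
Z=\sup_f\Big|\sum_{i\le m}z_i(f)\Big|,\qquad Q=\sup_f\sum_{i\le m}z_i(f)^2 .
$$

We must show that $\mathbb EZ\le210NM$.

By Fact C.1, $(2b)^{-1/q}\sum_{i\le b}\sigma_if(X_i)$ defines a $T$-vector. Let $I$ be a uniformly random $b$-element subset of $[m]$. Apply the hypothesis to $N$ disjoint blocks of a randomly permuted sample, and average over the permutation inside the supremum. This gives

$$
\mathbb E\sup_f\mathbb P_I\Big\{\Big|\sum_{i\in I}\sigma_if(X_i)\Big|\ge M\Big\}\le\frac1{100}.
$$

A sum with random signs is at least as large as its largest term, in absolute value, with probability at least $1/2$. Hence

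$$
\mathbb E\sup_f\mathbb P_I\Big\{\max_{i\in I}|f(X_i)|\ge M\Big\}\le\frac2{100}.
$$

By these two bounds and Markov's inequality, with probability at least $0.94$, every $f$ satisfies
$$\mathbb P_I\Big\{\Big|\sum_{i\in I}z_i(f)\Big|\ge M\Big\}\le\frac12.$$
Under $\mathbb P_I$, this sum has mean $(b/m)\sum_iz_i(f)$ and variance at most $(b/m)Q$. Since $m/b\le2N$, Chebyshev's inequality gives
$$Z\le2NM+2\sqrt{NQ}$$
on the same event.

By Markov's inequality and Fact C.4, each of the events $Q\le4\,\mathbb EQ$ and $Z\ge\mathbb EZ-3\sqrt{\mathbb EQ}$ has probability at least $3/4$. The three events therefore intersect, and

$$
\mathbb EZ\le2NM+7\sqrt{N\,\mathbb EQ}.
$$

Symmetrization and contraction give
$$\mathbb EQ\le mM^{2-q}\nu^q+4M\,\mathbb EZ\le NM^2+4M\,\mathbb EZ.$$
Thus $x=\mathbb EZ/(NM)$ satisfies $x\le2+7\sqrt{1+4x}$, which forces $x\le210$. ∎

## Appendix B. Proof of Proposition 3.4

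**Item 1.** A standard Gaussian vector $G$ on any $L$ is a $T$-vector. By the Dvoretzky–Milman theorem [17], for $k\le c(\mathbb E\|G\|_T/\nu)^2$, with probability at least $1/2$,

$$
\Big\|\sum_{i\le k}w_iG_i\Big\|_T\ge\tfrac12\,\mathbb E\|G\|_T\,\|w\|_2\ge\nu\|w\|_1\qquad\text{for all }w.
$$

Take the supremum over $L$.

**Item 2.** Item 1 gives the lower bound. For every $T$-vector, $\mathbb E\|\sum_{i\le k}Y_i\|_T\le\sqrt{k\operatorname{tr}\Sigma}$. Markov's inequality gives $\rho_k\le2\sqrt{\operatorname{tr}\Sigma/k}$.

**Item 3.** Here $\nu=1$. Let $Y=\sigma\sqrt d\,e_j$ with $j$ uniform, and let $N\le d$. Then $N$ copies use at least $N/2$ distinct coordinates on average. Copies on distinct coordinates are $\sqrt d\,N^{1/s-1}$-shattered, by Hölder's inequality. Lemma 5.3 gives $\rho_k\ge c\sqrt d\,k^{1/s-1}$ for $k\le d/600$, which proves the lower bound.

For the upper bound, extend a given $T$-vector to $\mathbb R^d$ by orthogonal projection. Suppose that $k$ copies are $r$-shattered with probability at least $1/2$, and let

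$$
S=\sum_{i\le k}\sigma_iY_i\mathbf 1\{\|Y_i\|_2\le4\sqrt d\}.
$$

The probability that at least half of the terms are discarded is at most $1/8$. Hence $\|S\|_s\ge rk/2$ with probability at least $3/8$.

For $s<\infty$, Rosenthal's inequality gives $\mathbb E\|S\|_s^s\le C_s(dk^{s/2}+kd^{s/2})$. Therefore
$$\rho_k\le C_s\big(d^{1/s}k^{-1/2}+\sqrt d\,k^{1/s-1}\big).$$
This suffices, because $2/s\le s/(2s-2)$.

For $s=\infty$, Bennett's inequality gives
$$\mathbb P\{\|S\|_\infty\ge k/4\}\le2d\,(e/\sqrt d)^{k/(16\sqrt d)}.$$
So $\rho_k\le1/2$ for $k\ge C\sqrt d$ and large $d$. For bounded $d$, use $D\le d$.

**Item 4.** Markov's inequality gives $\rho_n\le\rho_1\le\sqrt2\,\pi_2(T)$. Conversely, let $Y$ be a $T$-vector with $a^2=\mathbb E\|Y\|_T^2>0$. Under the density $\|Y\|_T^2/a^2$, the vector $\sigma aY/\|Y\|_T$ is a $T$-vector of constant norm $a$. Theorem 5.1 with $N=1$ and $l=n$ gives $a\le Cn(\nu+\rho_n)$. ∎

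## Appendix C. Quoted results

Besides the standard inequalities named in the proofs, all found in [6], we use the following.

**Fact C.1** [23]. Independent centered variables satisfy $\mathbb E|\sum_i\xi_i|^q\le2\sum_i\mathbb E|\xi_i|^q$.

**Fact C.2** [16, Theorem 1]. For $A\subset[-1,1]^N$, let $\operatorname{vc}(A,u)$ be the largest size of a set $S\subset[N]$ with the following property. There are levels $h_i$ such that, for each sign pattern $\xi$, some $a\in A$ has $\xi_i(a_i-h_i)\ge u$ on $S$. For $0<u<1$, the set $A$ has a Euclidean $u\sqrt N$-net of size at most $(2/u)^{C\operatorname{vc}(A,cu)}$.

**Fact C.3** [6, §3.3 and Theorem 6.12]. Let $Z$ be the length of the longest subsequence of an independent sample that has a given hereditary property. Then $\mathbb P\{Z\le\mathbb EZ/2\}\le e^{-\mathbb EZ/8}$.

**Fact C.4** [6, Theorem 11.1]. For independent centered processes $z_i$,
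$$\operatorname{Var}\Big(\sup_f\Big|\sum_iz_i(f)\Big|\Big)\le2\,\mathbb E\sup_f\sum_iz_i(f)^2.$$

**Fact C.5** [20, Theorem 3.1 and Lemma 8.2]. Let $\mathcal G$ be countable, let $X_{1:m}$ be i.i.d. with law $P$, and let $k\in\mathbb N$.

(a) Let $h\le m/4$ be a nonnegative integer with $K=h+\max\{k,\lceil h/2\rceil\}<m/2$. With probability at least $1-2e^{-k}$, for all $g\in\mathcal G$ and all $h$-modifications $y$ of $(g(X_i))_{i\le m}$,

$$
|\mathrm{TM}_K(y)-Pg|\le C\Big(\mathsf{Emp}_m(\mathcal G,P)+\nu_q(\mathcal G)(k/m)^\beta+\inf_{p>1}\nu_p(\mathcal G)(h/m)^{1-1/p}\Big).
$$

The uniformity in $y$ follows by applying their theorem on the sample space $\mathbb R^{\mathcal G}$, to the adversary that picks a violating modification whenever one exists.

(b) Suppose that
$$k\ge Cm\Big(\sup_gP\{|g|>M/2\}+\mathsf{Rad}_m(\tau_M\circ\mathcal G,P)/M\Big).$$
Then $\sup_g\#\{i:|g(X_i)|>M\}\le k$ with probability at least $1-e^{-k}$.

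**Fact C.6** [3, Chapters 4 and 5]. An operator with norms $M_0$ and $M_1$ at the endpoints has norm at most $M_0^{1-\theta}M_1^\theta$ between the complex interpolation spaces. For $1/s=(1-\theta)/2$, the identity $[\ell_2^d(A_0),\ell_\infty^d(A_1)]_\theta=\ell_s^d([A_0,A_1]_\theta)$ holds isometrically.
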